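# Quantization of the ridgelet spectrum governs the global minimum of a finite shallow ReLU network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study shallow bias-free ReLU networks with finitely many trainable neurons under Gaussian inputs. Sonoda et al. (2018) observed that trained hidden parameters resemble the ridgelet spectrum of the target, and suggested that the global minimizer of backpropagation (BP) might be found without BP. Their theorem concerns an infinitely wide network whose hidden parameters do not move. We prove finite-width forms of both statements.

For every target with a nonnegative spectrum, the minimal width that attains loss $\varepsilon$ is determined, up to a factor $O(\log^{5/2}(2/\varepsilon))$, by the cost of clustering the spectrum with the $3/2$ power of the angle. The constants are absolute, so the result is uniform in the dimension, the width and the target. The hidden weights of every accurate network form such a clustering, whatever its output weights are. Conversely, adaptive sampling from the spectrum produces a network of nearly minimal width, with no training. For an arbitrary target under weight decay, we show that the excess loss at width $n$ is $n^{-1-3/D+o(1)}$, where $D$ is the quantization dimension of the regularized spectrum.

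## 1 INTRODUCTION

BP training of a network with $n$ neurons is a non-convex problem, and its global minimum is known for very few targets. Approximation theory describes the worst target in a class, usually with constants that depend on the dimension. It does not tell us how many neurons a given target needs, or where they have to be placed.

Sonoda et al. (2018) proposed that the ridgelet transform holds the answer. They trained many small networks and saw the hidden parameters gather where the ridgelet spectrum is intense. They then showed that a ridgelet transform minimizes a strongly convex, infinite-width version of the training problem. They left open the relation to finite networks, the discretization of the minimizer, and $L^1$ regularization. This paper addresses these three questions.

### 1.1 Integral Representation

Let $m\ge2$, $x\sim N(0,I_m)$, and let $\mathcal F$ be the real $L^2$ space of this distribution. A network of width $n$ is

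$$g(x)=\sum_{i=1}^n c_i\,\mathrm{ReLU}(w_i\cdot x)+v\cdot x, \tag{1}$$

with no restriction on $c_i\in\mathbb R$ or $w_i,v\in\mathbb R^m$. The linear term can be replaced by two more neurons.

We have $2\,\mathrm{ReLU}(t)=|t|+t$, and even functions are orthogonal to linear ones. The linear part of a target is therefore fitted separately and exactly, and we omit it from now on.

Let $\mathbb P$ be the set of unit vectors modulo sign, with the metric $d(a,b)=\arccos|a\cdot b|\le\pi/2$. For a finite signed measure $\mu$ on $\mathbb P$, put

$$S[\mu]:=\int_{\mathbb P}\sigma_a\,d\mu(a),\qquad \sigma_a(x):=|a\cdot x|. \tag{2}$$

Networks of width $n$ correspond to measures with at most $n$ atoms. We call the locations of the atoms the *hidden weights*.

### 1.2 Ridgelet Spectrum and Its Quantization

The operator $S$ is injective (§ 3.1), so in this model the ridgelet transform is $R=S^{-1}$. We call $\gamma=R[f]$ the *spectrum* of $f$.

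Every teacher network with nonnegative output weights has a nonnegative spectrum, whatever its width and however its neurons are arranged. So do the functions $|Ax|$ and the $\ell^p$ norms with $1\le p\le2$. We normalize a nonnegative spectrum to mass one.

For a finite measure $\gamma\ge0$ and a finite set $B\subset\mathbb P$, define

$$Q(B;\gamma):=\int_{\mathbb P} d(a,B)^{3/2}\,d\gamma(a),\qquad Q_n(\gamma):=\min_{\#B\le n}Q(B;\gamma), \tag{3}$$

where $d(a,\emptyset):=\pi/2$. This is the $k$-means objective with the exponent $3/2$ in place of $2$. We omit $\gamma$ when it is clear.

### 1.3 BP at Finite Width

The objective of BP is

$$L[\mu;f,\beta]:=\|S[\mu]-f\|^2+\beta\|\mu\|, \tag{4}$$

where $\|\mu\|$ is the total variation. The second term equals the weight decay $\frac\beta4\sum_i(c_i^2+|w_i|^2)$, minimized over the parameters that represent $\mu$.

For $\beta=0$, let $L_n$ be the infimum of (4) over measures with at most $n$ atoms. For $f=S[\gamma]$, we compare two integers:

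$$n(\varepsilon):=\min\{n\ge1:\text{some network of width }n\text{ has loss}\le\varepsilon\},$$

$$q(\varepsilon):=\min\{n\ge1: Q_n(\gamma)^2\le n\varepsilon\}.$$

The first describes the global optimum of BP. The second involves only the metric geometry of the spectrum.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. We write

$$\ell_n:=\min\{m,\log 2n\}^{3/2}.$$

### 1.4 Main Result

For every dimension $m$, every probability measure $\gamma$ and every $0<\varepsilon\le1$, we prove

$$\frac{n(\varepsilon)}3\ \le\ q(\varepsilon)\ \le\ C\,n(\varepsilon)\,\ell_{n(\varepsilon)}\log\frac2\varepsilon. \tag{5}$$

Informally, the global minimum at width $n$ is $Q_n^2/n$. Each of the two logarithmic factors in (5) is attained by an example.

The proof has two further consequences.

- The hidden weights of every accurate network quantize the spectrum (Corollary 3.2).
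- A sampling procedure with no gradient step and no regression returns a network with loss at most $\varepsilon$ and expected width $O(q(\varepsilon))$ (Theorem 3.5). For a finite teacher, it runs in polynomial time.

With weight decay, no assumption on the target is needed (Theorem 4.1). The price is a factor $O(m)$ in width and a constant depending on $\|f\|/\beta$.

### 1.5 Related Works

Sonoda et al. (2018, 2021) relate the ridgelet transform to ridge regression over a prescribed distribution of hidden parameters. Sampling from the spectrum goes back to Barron (1993) and Sonoda and Murata (2014), and gives loss $O(1/n)$. Welper (2026) optimizes the sampling density at this rate. The worst-case loss over spectra of bounded mass has order $n^{-1-3/(m-1)}$ in fixed dimension; see Bourgain et al. (1989), Matoušek (1996), Bach (2017), and Siegel and Xu (2024).

Lower bounds for individual targets have required extra structure. Mao and Xu (2025) and Liu et al. (2026) prove saturation and inverse theorems for prescribed quasi-uniform hidden weights. Amani et al. (2022) treat teachers with independent random weights, and Şimşek et al. (2023) treat orthonormal teachers. Zhou et al. (2021) show that a student with very small loss has a neuron near each neuron of a separated teacher.

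The closest lower bound that we know is due to Colasanto et al. (2026). They find the order of the quantization error for the kernels $-|y-y'|^s$, $0<s<2$. They assume equal weights, an Ahlfors regular measure and a large number of points, and their constants are not uniform. Theorem 3.1 concerns the exponent $s=3$ that arises from ReLU, and needs none of these assumptions.

Clustering of neurons has been used for compression, with upper bounds on the error (Misiakos et al., 2022). We know of no earlier result that approximates the minimal width of every positive teacher with guarantees uniform in the dimension.

We borrow several tools:

- Bounding a quadrature error through the square of a kernel is due to Vybíral (2020) and Hinrichs et al. (2021). We apply this idea to a random kernel with compact support, built from projections in the spirit of Johnson and Lindenstrauss (1984).
- Sampling the remainder of a local approximation follows Makovoz (1996) and Siegel and Xu (2024).
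- Lemma 3.4 is the seeding analysis of Arthur and Vassilvitskii (2007) and Aggarwal et al. (2009).
- The rounding in Appendix B.4 is related to Beck and Fiala (1981) and Deville and Tillé (2004).

## 2 MOTIVATING EXAMPLES

Two teachers show what the formula $Q_n^2/n$ captures. The bounds on $L_n$ below follow from Theorems 3.1 and 3.3.

### 2.1 Orthonormal Neurons

Let the teacher have orthonormal neurons with weights $c_1\ge\dots\ge c_m\ge0$, and put $t_n=\sum_{i>n}c_i$. A point of $\mathbb P$ is at distance less than $\pi/4$ from at most one neuron. Hence $Q_n\asymp t_n$, and

$$L_n\ge \frac{c\,t_n^2}{n\ell_n},\qquad L_{3n}\le \frac{t_n^2}{n}.$$

Deleting the small neurons leaves a loss of order $t_n^2$, while independent sampling guarantees $1/n$. The global minimum behaves like the product of the two.

### 2.2 A Cluster of Neurons

Let $b,u_1,\dots,u_p$ be orthonormal and $0<\theta\le\pi/4$. Put mass $1/p$ at each $a_i=b\cos\theta+u_i\sin\theta$. For $3\le n\le p/2$, we have $Q_n\asymp\theta^{3/2}$ and

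$$\frac{c\,\theta^3}{n\ell_n}\le L_n\le \frac{C\theta^3}{n}.$$

In contrast, a network that uses only $n$ of the teacher's own neurons has loss at least $c\theta^2/n$. Indeed, if its output weights sum to less than $3/4$, the term $j=0$ of (6) below is at least $c$. Otherwise, the entries $(b,u_i)$ of the term $j=1$ give the bound by the Cauchy–Schwarz inequality.

Thus pruning, even with refitted output weights, can miss the global minimum by an arbitrarily large factor. We will see that two extra neurons per cluster repair this.

## 3 THEORY

### 3.1 Loss as a Kernel Energy

For unit vectors with $t=a\cdot a'$, the arc-cosine formula (Cho and Saul, 2009) gives

$$K(a,a'):=\langle\sigma_a,\sigma_{a'}\rangle=\frac2\pi\left(\sqrt{1-t^2}+t\arcsin t\right)=\sum_{j\ge0}\kappa_jt^{2j}.$$

The second derivative in $t$ is $\frac2\pi(1-t^2)^{-1/2}$, so $\kappa_j\asymp(1+j)^{-5/2}$. For every finite signed measure $\nu$ on $\mathbb P$,

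$$\|S[\nu]\|^2=\sum_{j\ge0}\kappa_jM_j(\nu),\qquad M_j(\nu):=\iint(a\cdot a')^{2j}d\nu\,d\nu=\Big\|\int a^{\otimes2j}d\nu\Big\|^2. \tag{6}$$

If $S[\nu]=0$, then $\nu$ annihilates all even polynomials, and so $\nu=0$.

### 3.2 Hidden Weights of an Accurate Network

The following inequality is the central step of the paper.

**Theorem 3.1.** *Let $\gamma\ge0$ be a finite measure on $\mathbb P$. Let $\mu$ be a signed measure supported on a set $B$ with $1\le\#B\le n$. Then*

$$\int_0^\infty\gamma\{a:d(a,B)>r\}^2\,r^2\,dr\ \le\ C\,n\,\ell_n\,\|S[\mu]-S[\gamma]\|^2. \tag{7}$$

The proof is in Appendix B.1. The difficulty is that neurons may nearly coincide and carry huge weights of opposite signs. We therefore use only the fact that they span a space of small dimension.

At each scale $r$, we map the parameters randomly to unit vectors in a Hilbert space. With probability at least $1/2$, a point far from $B$ is mapped to a vector exactly orthogonal to the image of $B$. The uncovered mass is then bounded by the trace of an operator of rank at most $2n+1$. Integration over $r$ recovers the loss.

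**Corollary 3.2.** *Let $\gamma$ be a probability measure and $0<\varepsilon\le1$. If a network of width $n$ with hidden weights $B\ne\emptyset$ has loss at most $\varepsilon$, then*

$$Q(B)^2\le C\,n\,\ell_n\,\varepsilon\log(2/\varepsilon). \tag{8}$$

*Proof.* We have $Q(B)=\frac32\int_0^{\pi/2}\gamma\{d(\cdot,B)>r\}\,r^{1/2}dr$. The range $r\le\varepsilon^{1/3}$ contributes at most $\varepsilon^{1/2}$. By the Cauchy–Schwarz inequality and (7), the remaining range contributes at most

$$\frac32\,(Cn\ell_n\varepsilon)^{1/2}\Big(\int_{\varepsilon^{1/3}}^{\pi/2}\frac{dr}r\Big)^{1/2}.\qquad\square$$

### 3.3 Network Associated with a Quantizer

Let $\gamma$ be a probability measure, and let $B=\{b_1,\dots,b_n\}$ have $Q:=Q(B)>0$. (If $Q=0$, the target is already a network of width $n$.) Partition $\mathbb P$ into the Voronoi cells $V_i$ of $B$. Fix a unit vector representing each $b_i$, and represent $a\in V_i$ by a unit vector with $a\cdot b_i\ge0$.

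Draw $a_1,\dots,a_N$ independently from $d(a,B)^{3/2}d\gamma(a)/Q$, and put

$$\gamma':=\sum_{l=1}^N\frac{Q}{N\,d(a_l,B)^{3/2}}\,\delta_{a_l},\qquad u_i:=\int_{V_i}a\,d(\gamma-\gamma')(a).$$

For $\tau>0$, define the network of width $N+2n$

$$g_\tau(x):=S[\gamma'](x)+\sum_{i=1}^n\frac{|(b_i+\tau u_i)\cdot x|-|b_i\cdot x|}{\tau}. \tag{9}$$

Each pair of extra neurons corrects all $m$ first moments of one cell. Let

$$g_0(x):=S[\gamma'](x)+\sum_{i=1}^n\operatorname{sgn}(b_i\cdot x)\,u_i\cdot x.$$

**Theorem 3.3.** *We have*

$$\mathbb E\|g_0-S[\gamma]\|^2\le\frac8{3\pi}\frac{Q^2}N.$$

*If $\tau\max_i|u_i|\le\frac12$, then $\|g_\tau-g_0\|\le2\tau^{1/2}\sum_i|u_i|^{3/2}$. In particular,*

$$L_{3n}\le\frac8{3\pi}\frac{Q_n^2}{n}. \tag{10}$$

The proof is in Appendix B.2.

Combining (8) and (10) gives a finite-width form of the observation of Sonoda et al. (2018). Suppose that a network of width $3n$ has loss $\varepsilon\in(0,1]$ with $\varepsilon\le2L_{3n}$. Then its hidden weights $B$ satisfy

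$$Q_{3n}\le Q(B)\le C\sqrt{\ell_n\log(2/\varepsilon)}\;Q_n.$$

So every near-global minimizer of BP also solves the clustering problem (3) approximately.

### 3.4 Quantizer by Adaptive Sampling

Start from $B_0=\emptyset$. Obtain $B_{t+1}$ from $B_t$ by adding one point drawn from

$$d(a,B_t)^{3/2}\,d\gamma(a)\,/\,Q(B_t). \tag{11}$$

If $Q(B_t)=0$, put $B_{t+1}=B_t$.

**Lemma 3.4.** *For $t\ge16n$, we have $\Pr\{Q(B_t)>32\,Q_n\}\le e^{-t/16}$.*

For completeness, Appendix B.3 gives the proof for our metric and exponent.

### 3.5 Minimal Width without BP

Given $\gamma$ and $\varepsilon$, consider the following procedure.

1. Run (11) until the first time $T$ at which $Q(B_T)^2\le T\varepsilon$. If $Q(B_T)=0$, return $S[\gamma]$.
2. Form (9) with $B=B_T$ and $N=2T$. Use Theorem 3.3 to choose $\tau$ with $\|g_\tau-g_0\|\le\sqrt\varepsilon/20$.
3. Evaluate the loss of $g_\tau$ with the kernel $K$. Return $g_\tau$ if the loss is at most $\varepsilon$. Otherwise, go back to Step 2.

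**Theorem 3.5 (Main Result).** *Let $m\ge2$, let $\gamma$ be a probability measure on $\mathbb P$, let $f=S[\gamma]$, and let $0<\varepsilon\le1$.*

*(a) The inequalities (5) hold.*

*(b) The procedure almost surely returns a network with loss at most $\varepsilon$. Its expected width is at most*

$$C\,q(\varepsilon)\ \le\ C\,n(\varepsilon)\,\ell_{n(\varepsilon)}\log\frac2\varepsilon\ \le\ C\,n(\varepsilon)\log^{5/2}\frac2\varepsilon .$$

*(c) If $\gamma$ has $p$ atoms, the expected number of arithmetic operations and evaluations of elementary functions is $O(mp^2)$.*

### 3.6 Proof of Main Result

(a) Put $q=q(\varepsilon)$. By (10), $L_{3q}\le\frac8{3\pi}\varepsilon<\varepsilon$. Hence $n(\varepsilon)\le3q$.

Next, put $n=n(\varepsilon)$. Corollary 3.2 gives $Q_n^2\le An\varepsilon$ with $A=C\ell_n\log(2/\varepsilon)$, and we may assume $A\ge1$. For $t=\lceil An\rceil\ge n$, we have $Q_t^2\le Q_n^2\le t\varepsilon$. Thus $q\le\lceil An\rceil$.

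(b) Let $t\ge1024\,q$. If $T>t$, then

$$Q(B_t)^2>t\varepsilon\ge1024\,q\varepsilon\ge(32\,Q_q)^2 .$$

By Lemma 3.4, $\Pr\{T>t\}\le e^{-t/16}$. Hence $\mathbb ET\le1024\,q+1$. The returned network has width at most $4T$, which proves the first bound.

The second bound is (a). The third follows because $Q_n^2\le(\pi/2)^3<4$, so that $n(\varepsilon)\le3\lceil4/\varepsilon\rceil$.

Conditionally on Step 1, Theorem 3.3 gives $\mathbb E\|g_0-f\|^2\le\frac4{3\pi}\varepsilon$. By Markov's inequality, $\|g_0-f\|^2\le0.9\,\varepsilon$ with probability greater than $1/2$. In that case,

$$\|g_\tau-f\|\le(\sqrt{0.9}+0.05)\sqrt\varepsilon<\sqrt\varepsilon .$$

So Step 2 is performed at most twice in expectation.

(c) Each draw in Step 1 selects a new atom, so $T\le p$. Updating the distances costs $O(mp)$ per draw. Each pass through Steps 2 and 3 costs $O(mp^2)$. $\square$

## 4 FURTHER INVESTIGATIONS ON WEIGHT DECAY AND SHARPNESS

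### 4.1 Arbitrary Targets

Let $f\in\mathcal F$ be arbitrary and $\beta>0$. Over all finite signed measures, (4) has a unique minimizer $\gamma_\beta$ (Appendix A). We call it the *regularized spectrum*. It is the $L^1$ counterpart of the shrunken ridgelet transform of Sonoda et al. (2018).

Write $L[\mu]=L[\mu;f,\beta]$. Let $\Delta_n$ be the infimum of $L[\mu]-L[\gamma_\beta]$ over measures with at most $n$ atoms.

**Theorem 4.1.** *Every signed measure $\mu$ supported on a set $B$ with $1\le\#B\le n$ satisfies*

$$\int_0^\infty|\gamma_\beta|\{a:d(a,B)>r\}^2\,r^2\,dr\ \le\ C\,n\,\ell_n\,\frac{\|f\|^2}{\beta^2}\,\big(L[\mu]-L[\gamma_\beta]\big). \tag{12}$$

*Conversely,*

$$\Delta_{5mn}\le\frac{2\,Q_n(|\gamma_\beta|)^2}{mn}. \tag{13}$$

The proof is in Appendix B.4. The optimality condition supplies a function that equals the sign of $\gamma_\beta$. Multiplication by this function makes the spectrum nonnegative and does not move any neuron.

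### 4.2 Scaling Law in the Width

A measure $\gamma\ge0$ has *quantization dimension* $D\in(0,\infty)$ of order $3/2$ if $Q_n(\gamma)=n^{-3/(2D)+o(1)}$ (Graf and Luschgy, 2000).

**Corollary 4.2.** *Fix $m$, $f\in\mathcal F$, $\beta>0$ and $D\in(0,\infty)$. Then*

$$\Delta_n=n^{-1-3/D+o(1)}$$

*if and only if $|\gamma_\beta|$ has quantization dimension $D$. The same equivalence holds for $L_n$ and $\gamma$ when $\beta=0$ and $f=S[\gamma]$ with $\gamma\ge0$.*

*Proof.* In the second case, write $\Delta_n=L_n$. By (10) or (13), $\Delta_{5mn}\le Q_n^2/n$. In particular, $\Delta_n\to0$.

The proof of Corollary 3.2, applied to (7) or (12), gives $Q_n^2\le A\,n\,\Delta_n\log(2/\Delta_n)$ for large $n$. Here $A$ does not depend on $n$, and the right side is read as zero if $\Delta_n=0$. Both sequences are nonincreasing, so the two inequalities give the equivalence. $\square$

Sometimes no logarithm is lost. Fix $m$, and suppose that balls of radius $r\le1$ centered in the support of $\gamma\ge0$ have mass comparable to $r^D$. Then $n$ balls with radius a large multiple of $n^{-1/D}$ cover the support. Any $n$ balls with radius a small multiple of $n^{-1/D}$ miss half of the mass. By (7) and (10), $L_n$ has the exact order $n^{-1-3/D}$.

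### 4.3 Examples of Sharpness

**Theorem 4.3.**

*(a) For every large even $m$, there are a probability measure $\gamma$ and an $\varepsilon$ with $\log n(\varepsilon)\asymp m$ and $q(\varepsilon)\ge c\,m^{3/2}n(\varepsilon)$.*

*(b) For $m=2$, there are pairs $(\gamma,\varepsilon)$, with $\gamma$ a probability measure and $\varepsilon$ arbitrarily small, such that $n(\varepsilon)\le2$ and $q(\varepsilon)\ge c\log(2/\varepsilon)$.*

*(c) For every even $m$, there is a signed measure $\gamma$ with $\|\gamma\|=1$ such that $n(1/m)=1$, while $q(1/m)$, computed from $|\gamma|$, is at least $cm$.*

The proof is in Appendix B.5. Parts (a) and (b) show that each logarithmic factor in (5) is attained. Part (c) shows that nonnegativity cannot be dropped when $\beta=0$.

## 5 CONCLUSION

For nonnegative spectra, training a finite shallow ReLU network to global optimality is equivalent, up to logarithms, to clustering the ridgelet spectrum. The equivalence is uniform in the dimension.

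### 5.1 Contributions

(a) We proved that the hidden weights of every accurate network quantize the spectrum, with no restriction on the output weights.

(b) We determined the minimal width of every target with a nonnegative spectrum, up to logarithmic factors.

(c) We gave a sampling procedure that attains this width without BP.

(d) Under weight decay, we identified the scaling exponent of an arbitrary target with a geometric exponent of its regularized spectrum.

### 5.2 Discussions

By homogeneity, every rotation-invariant input distribution with a finite nonzero second moment gives the same loss up to a scalar. A nondegenerate centered Gaussian is covered by a linear change of variables. Networks with biases under Gaussian or bounded inputs are not covered.

Our procedure takes the spectrum as input. Learning a positive network from samples is a separate problem (Zheng, 2026), but the two can be combined. Suppose that a learner returns a probability measure $\gamma$, of any width, with $\|S[\gamma]-f\|^2\le\varepsilon\le1/4$. Suppose also that some network of width $n$ has loss at most $\varepsilon$ for $f$. Running the procedure on $\gamma$ with accuracy $4\varepsilon$ then gives loss at most $9\varepsilon$ for $f$, with expected width $O(n\ell_n\log(2/\varepsilon))$.

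We do not know whether the product of the two logarithmic factors in (5) is attained. We also do not know whether a different efficient procedure approximates the minimal width within an absolute constant.

## A $L^1$ Regularization in the Integral Representation

The following facts are standard.

**Proposition A.1.** *Let $f\in\mathcal F$ and $\beta>0$. Then (4) has a unique minimizer $\gamma_\beta$. Put*

$$h:=\tfrac2\beta\,(f-S[\gamma_\beta]),\qquad\eta(a):=\langle h,\sigma_a\rangle.$$

*Then $\|h\|\le2\|f\|/\beta$, $|\eta|\le1$ and $\eta\gamma_\beta=|\gamma_\beta|$. For every $\mu$,*

$$L[\mu]-L[\gamma_\beta]=\|S[\mu-\gamma_\beta]\|^2+\beta\Big(\|\mu\|-\int\eta\,d\mu\Big). \tag{14}$$

*Proof.* The kernel $K$ is continuous and $\mathbb P$ is compact. Hence, on bounded sets of measures, $S$ is continuous from the weak-$*$ topology to the norm topology. So $L$ has weak-$*$ compact sublevel sets, and a minimizer exists.

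The bound on $h$ follows from $L[\gamma_\beta]\le L[0]$. The perturbations $\gamma_\beta\pm\tau\delta_a$ with $\tau\downarrow0$ give $|\eta(a)|\le1$. The perturbations $(1\pm\tau)\gamma_\beta$ give $\int\eta\,d\gamma_\beta=\|\gamma_\beta\|$, and hence $\eta\gamma_\beta=|\gamma_\beta|$.

Expanding the square gives (14). Both terms on its right side are nonnegative and $S$ is injective, so the minimizer is unique. $\square$

## B PROOFS

### B.1 Theorem 3.1

**Step 1: Passing to a Euclidean energy.** Let $\tilde\gamma$ and $\tilde\mu$ be the even measures on the unit sphere whose images in $\mathbb P$ are $\gamma$ and $\mu$. Put

$$\alpha:=\gamma(\mathbb P)-\mu(\mathbb P),\qquad \nu:=\tilde\gamma-\tilde\mu-\alpha\delta_0,\qquad Y:=\{0\}\cup\{\pm b:b\in B\}\subset\mathbb R^m.$$

The measure $\nu$ has zero mass and zero mean. It differs from $\tilde\gamma$ only on $Y$, and $\#Y\le2n+1$.

For unit vectors, $|y-y'|^3=(2-2\,y\cdot y')^{3/2}$. The binomial series converges uniformly, and its odd terms integrate to zero against even measures. Therefore

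$$I:=\iint|y-y'|^3d\nu\,d\nu=2^{3/2}\sum_{j\ge0}\binom{3/2}{2j}M_j(\gamma-\mu)-2\alpha^2 .$$

Since $\big|\binom{3/2}{2j}\big|\le C(1+j)^{-5/2}\le C\kappa_j$, formula (6) gives

$$I\le C\,\|S[\gamma-\mu]\|^2. \tag{15}$$

Let $\hat\nu(\xi)=\int e^{i\xi\cdot y}d\nu(y)$. Fix $z\in\mathbb R^m$ and write $s=z\cdot(y-y')$. Because $\nu$ annihilates affine functions,

$$|\hat\nu(\omega z)|^2=\iint\Big(\cos\omega s-1+\frac{\omega^2s^2}2\Big)d\nu\,d\nu .$$

The integrand is nonnegative, and

$$\int_0^\infty\Big(\cos\omega s-1+\frac{\omega^2s^2}2\Big)\frac{d\omega}{\omega^4}=\frac\pi{12}|s|^3 .$$

Let $Z$ be a rotation-invariant random vector with a finite third moment. Fubini's theorem and the substitution $r=1/\omega$ give

$$\int_0^\infty\mathbb E|\hat\nu(Z/r)|^2\,r^2\,dr=\frac\pi{12}\,\mathbb E|Z_1|^3\;I. \tag{16}$$

**Step 2: Random projections.** Let $k:=\min\{m,\lceil3\log(4n+2)\rceil\}$. Choose random vectors $g_1,\dots,g_k\in\mathbb R^m$ as follows.

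- If $k<m$, they are independent standard Gaussian vectors.
- If $k=m$, they are the columns of a Haar orthogonal matrix, multiplied by $\sqrt m$.

Call $y$ *$r$-separated* if $\max_l|g_l\cdot(y-y')|\ge r$ for every $y'\in Y$. With $\operatorname{dist}$ denoting Euclidean distance, we claim that

$$\operatorname{dist}(y,Y)\ge r\quad\Longrightarrow\quad\Pr\{y\text{ is }r\text{-separated}\}\ge\tfrac12. \tag{17}$$

If $k=m$, then $\max_l|g_l\cdot w|\ge|w|$ for every $w$, so the probability is one. If $k<m$, we use $\Pr\{|N(0,1)|<1\}<e^{-1/3}$. By a union bound, the probability of failure is at most $(2n+1)e^{-k/3}\le\frac12$.

**Step 3: A rank bound.** Fix a smooth real function $\psi$ supported in $[-\frac12,\frac12]$ with $\int\psi^2=1$. Put $\phi(s):=\int\psi(t)\psi(t-s)\,dt$. Then $\phi$ is smooth, even and positive definite. Moreover, $\phi(0)=1$, and $\phi(s)=0$ for $|s|\ge1$.

For $r>0$, define the unit vectors

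$$\Psi_r(y):=\bigotimes_{l=1}^k\psi\Big(\,\cdot-\frac{g_l\cdot y}r\Big)\in L^2(\mathbb R^k).$$

They satisfy

$$\langle\Psi_r(y),\Psi_r(y')\rangle=\prod_{l=1}^k\phi\Big(\frac{g_l\cdot(y-y')}r\Big).$$

Let $\Pi_r$ be the orthogonal projection onto the span of $\{\Psi_r(y'):y'\in Y\}$. Put

$$U_r(y):=1-\|\Pi_r\Psi_r(y)\|^2,\qquad A_r:=\int\Psi_r(y)\otimes\Psi_r(y)\,d\nu(y).$$

The function $U_r$ is nonnegative, vanishes on $Y$, and equals one at every $r$-separated point. Since $\tilde\gamma\ge0$ and $\nu$ has zero mass,

$$\tilde\gamma\{r\text{-separated points}\}\le\int U_r\,d\tilde\gamma=\int U_r\,d\nu=-\operatorname{tr}(\Pi_rA_r)\le\sqrt{2n+1}\;\|A_r\|_{HS}.$$

Take expectations and apply (17) and the Cauchy–Schwarz inequality. This gives

$$\tilde\gamma\{\operatorname{dist}(\cdot,Y)\ge r\}^2\le4(2n+1)\,\mathbb E\|A_r\|_{HS}^2. \tag{18}$$

**Step 4: Integration over scales.** The function $\phi^2$ is smooth, even and positive definite, with $\phi^2(0)=1$. It is therefore the characteristic function of a symmetric random variable $X$ with finite moments.

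Take independent copies $X_1,\dots,X_k$, independent of the $g_l$, and put $Z:=\sum_lX_lg_l$. Then $Z$ is rotation invariant, and

$$\mathbb E\|A_r\|_{HS}^2=\mathbb E\iint\prod_{l=1}^k\phi^2\Big(\frac{g_l\cdot(y-y')}r\Big)d\nu\,d\nu=\mathbb E|\hat\nu(Z/r)|^2. \tag{19}$$

Let $g_{l1}$ be the first coordinate of $g_l$. The sum $\sum_lg_{l1}^2$ is either a $\chi^2_k$ variable or the constant $k$. Hence

$$\mathbb EZ_1^4\le3\,\mathbb EX^4\;\mathbb E\Big(\sum_lg_{l1}^2\Big)^2\le Ck^2,$$

and so $\mathbb E|Z_1|^3\le Ck^{3/2}\le C\ell_n$.

Combining (15), (16), (18) and (19), we obtain

$$\int_0^\infty\tilde\gamma\{\operatorname{dist}(\cdot,Y)\ge r\}^2\,r^2\,dr\le C\,n\,\ell_n\,\|S[\gamma-\mu]\|^2.$$

Finally, if the unit vector $y$ represents $a$, then

$$\operatorname{dist}(y,Y)=\min\Big\{1,\,2\sin\frac{d(a,B)}2\Big\}\ge\frac{d(a,B)}2.$$

Rescaling $r$ by two gives (7). $\square$

### B.2 Theorem 3.3

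Let $a,b$ be unit vectors at angle $\theta\le\pi/2$, and put

$$e_{a,b}(x):=|a\cdot x|-\operatorname{sgn}(b\cdot x)\,a\cdot x.$$

This function equals $2|a\cdot x|$ where $a\cdot x$ and $b\cdot x$ have opposite signs, and vanishes almost everywhere else. Polar coordinates in a plane containing $a$ and $b$ give

$$\|e_{a,b}\|^2=\frac8\pi\int_0^\theta\sin^2s\,ds\le\frac8{3\pi}\theta^3. \tag{20}$$

For $a\in V_i$, write $e_a:=e_{a,b_i}$. By the definition of $u_i$,

$$S[\gamma]-g_0=\int e_a\,d(\gamma-\gamma')(a)=\int e_a\,d\gamma(a)-\frac1N\sum_{l=1}^N\frac{Q\,e_{a_l}}{d(a_l,B)^{3/2}}.$$

The $N$ summands are independent. Each has mean $\int e_a\,d\gamma$, because $e_a=0$ for $a\in B$. By (20), each has squared norm at most $\frac8{3\pi}Q^2$. This proves the first claim.

Next, put $w_i=b_i+\tau u_i$. If $\tau|u_i|\le\frac12$, then $|w_i|\le\frac32$, and the angle between $w_i$ and $b_i$ is at most $\arcsin(\tau|u_i|)\le\frac\pi3\tau|u_i|$. We have

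$$g_\tau-g_0=\frac1\tau\sum_i|w_i|\;e_{w_i/|w_i|,\,b_i},$$

so the second claim follows from (20).

For (10), take an optimal $B$ and $N=n$. Choose a sample for which the loss of $g_0$ is at most its mean, and let $\tau\to0$. $\square$

### B.3 Lemma 3.4

We use the inequality $(s+s')^{3/2}\le\sqrt2\,(s^{3/2}+s'^{3/2})$.

Fix an optimal quantizer with at most $n$ points. Let $V_i$ be its Voronoi cells and $q_i$ their costs, so that $\sum_iq_i=Q_n$. Call $V_i$ *settled* at time $t$ if

$$\int_{V_i}d(a,B_t)^{3/2}d\gamma(a)\le16\,q_i.$$

A settled cell remains settled. If $Q(B_t)>32\,Q_n$, the unsettled cells carry more than half of the cost. The next point $b$ then falls in an unsettled cell with probability at least $1/2$.

Condition on $b$ falling in an unsettled cell $V_i$. Let $w>0$ be its mass and $s>0$ its current cost, and put

$$H(b):=\int_{V_i}d(a,b)^{3/2}d\gamma(a).$$

The new cost of the cell is at most $\min\{s,H(b)\}$. Averaging the triangle inequality over the cell gives

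$$w\,d(b,B_t)^{3/2}\le\sqrt2\,(s+H(b)),\qquad\int_{V_i}H\,d\gamma\le2\sqrt2\,w\,q_i.$$

Hence the expected new cost is at most

$$\int_{V_i}\frac{\sqrt2\,(s+H)}{ws}\min\{s,H\}\,d\gamma\le\frac{2\sqrt2}w\int_{V_i}H\,d\gamma\le8\,q_i.$$

By Markov's inequality, the cell becomes settled with probability at least $1/2$.

Thus, as long as $Q(B_t)>32\,Q_n$, each step settles a new cell with conditional probability at least $1/4$. After $n$ such successes, the cost would be at most $16\,Q_n$. For $t\ge16n$, Chernoff's bound gives

$$\Pr\{Q(B_t)>32\,Q_n\}\le\Pr\{\mathrm{Bin}(t,\tfrac14)<n\}\le e^{-9t/128}\le e^{-t/16}.\qquad\square$$

### B.4 Theorem 4.1

Let $h$ and $\eta$ be as in Proposition A.1.

**Proof of (12).** For any signed measure $\nu$, the function $S[\eta\nu]$ is the image of $h$ under the operator $\int\sigma_a\otimes\sigma_a\,d\nu(a)$. The squared Hilbert–Schmidt norm of this operator is

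$$\iint K^2\,d\nu\,d\nu=\sum_{j\ge0}\Big(\sum_{i=0}^j\kappa_i\kappa_{j-i}\Big)M_j(\nu).$$

Since $\kappa_j\asymp(1+j)^{-5/2}$, the inner sum is at most $C\kappa_j$. Therefore $\|S[\eta\nu]\|^2\le C\|h\|^2\|S[\nu]\|^2$.

Taking $\nu=\mu-\gamma_\beta$ and using (14), we get

$$\big\|S[\eta\mu]-S[|\gamma_\beta|]\big\|^2\le C\,\frac{\|f\|^2}{\beta^2}\,\big(L[\mu]-L[\gamma_\beta]\big).$$

The measure $\eta\mu$ is supported on $B$, so Theorem 3.1 gives (12).

**Proof of (13).** Let $B$ attain $Q_n(|\gamma_\beta|)$. We use its cells $V_j$ and the remainders $e_a$ of Appendix B.2. Put $N=mn$.

First, let $\gamma$ be a finitely supported measure with $\eta\gamma=|\gamma|$, and put $Q=Q(B;|\gamma|)$. We construct a measure $\mu$ with at most $5mn$ atoms such that

$$\eta\mu=|\mu|,\qquad\|S[\mu-\gamma]\|^2\le2Q^2/N. \tag{21}$$

If $Q=0$, take $\mu=\gamma$. Otherwise, split atoms into repeated copies where necessary, and write

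$$\gamma=\gamma|_B+\sum_iz_i^0\,w_i\,\delta_{a_i},\qquad w_i:=\frac{\eta(a_i)\,Q}{N\,d(a_i,B)^{3/2}},\qquad0<z_i^0\le1.$$

Here $\eta(a_i)=\pm1$ and $\sum_iz_i^0=N$.

Let $\mathcal Z$ be the polytope of vectors $z$ with entries in $[0,1]$ that satisfy the equations

$$\sum_iz_i=N,\qquad\sum_{i:\,a_i\in V_j}(z_i-z_i^0)\,w_i\,a_i=0\quad\text{for every }j.$$

There are at most $mn+1$ scalar equations. For $z\in\mathcal Z$, put $\mu_z:=\gamma|_B+\sum_iz_iw_i\delta_{a_i}$. Then $\eta\mu_z=|\mu_z|$. The first moments of each cell are preserved, so

$$S[\mu_z-\gamma]=\sum_i(z_i-z_i^0)\,w_i\,e_{a_i}.$$

By (20), $\|w_ie_{a_i}\|\le Q/N$.

Choose $z\in\mathcal Z$ to minimize

$$\Phi(z):=\|S[\mu_z-\gamma]\|^2+\frac{2Q^2}{N^2}\sum_iz_i(1-z_i).$$

Since $\Phi(z)\le\Phi(z^0)\le2Q^2/N$, the measure $\mu=\mu_z$ satisfies (21). It remains to count its atoms.

Let $J=\{i:0<z_i<1\}$, and suppose that $\#J>2(mn+1)$. The directions supported on $J$ that preserve the equations form a space of dimension greater than $\#J/2$. The Gram matrix of $(w_ie_{a_i})_{i\in J}$ has trace at most $\#J\cdot Q^2/N^2$. Hence its quadratic form is less than $2Q^2/N^2$ at some unit vector of that space.

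Along this direction $\Phi$ is strictly concave, and small moves in both senses stay in $\mathcal Z$. This contradicts minimality. So $\#J\le2(mn+1)$. At most $N$ coordinates equal one, and thus $\mu$ has at most $n+N+2(mn+1)\le5mn$ atoms.

Finally, approximate the positive and negative parts of $\gamma_\beta$ weakly by finitely supported measures on the closed sets $\{\eta=1\}$ and $\{\eta=-1\}$. For these approximations $\gamma$, we have $S[\gamma]\to S[\gamma_\beta]$ and $Q(B;|\gamma|)\to Q_n(|\gamma_\beta|)$. By (14) and (21),

$$\Delta_{5mn}\le\|S[\mu-\gamma_\beta]\|^2\le\Big(\sqrt{2/N}\;Q(B;|\gamma|)+\|S[\gamma-\gamma_\beta]\|\Big)^2.$$

Passing to the limit gives (13). $\square$

### B.5 Theorem 4.3

**(a)** Let $\gamma$ be the image in $\mathbb P$ of the uniform measure on $\{\pm m^{-1/2}\}^m$. Identify this cube with $\mathbb F_2^m$. Choose $y_0\in\mathbb F_2^m$ and $G\in\mathbb F_2^{m\times m/2}$ independently and uniformly. Let $\mu$ give mass $1/n$ to each of the $n=2^{m/2}$ points $y_0+Gz$, $z\in\mathbb F_2^{m/2}$.

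These points are uniform and pairwise independent. Hence $\mathbb E\,M_j(\mu-\gamma)\le1/n$ for every $j$. By Markov's inequality, with probability at least $1/2$,

$$\sum_{j>m/20}\kappa_jM_j(\mu-\gamma)\le\frac{C}{n\,m^{3/2}}=:\varepsilon .$$

The character indexed by $w\neq0$ averages to zero over the $n$ points unless $G^\top w=0$. This exceptional event has probability $2^{-m/2}$. At most $2^{0.47m}$ vectors $w$ have Hamming weight at most $m/10$. So, with probability tending to one, $M_j(\mu-\gamma)=0$ for all $j\le m/20$. By (6), $n(\varepsilon)\le n$ for large $m$.

On the other hand, Hoeffding's inequality gives $\gamma\{|a\cdot b|\ge0.9\}\le2e^{-0.405m}$ for every unit vector $b$. Since $0.55\log2<0.405$, we have $Q_t\ge c$ for all $t\le2^{0.55m}$ when $m$ is large. Thus

$$q(\varepsilon)\ge\min\{2^{0.55m},\,c/\varepsilon\}\ge c\,m^{3/2}n.$$

By (5), also $n(\varepsilon)\ge cn/m$, so $\log n(\varepsilon)\asymp m$.

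**(b)** Fix a unit vector $b\in\mathbb R^2$ and a large integer $p$. For $1\le i\le p$, let $a_i$ be $b$ rotated by $\theta_i=4^{-i}$. Put

$$\gamma=w\sum_{i=1}^p\theta_i^{-3/2}\delta_{a_i},$$

where $w\asymp8^{-p}$ normalizes the mass. With $u=\int a\,d\gamma$,

$$S[\gamma](x)-\operatorname{sgn}(b\cdot x)\,u\cdot x=w\sum_i\theta_i^{-3/2}e_{a_i,b}(x).$$

Let $s\in[0,\pi)$ be the angle from the line $b^\perp$ to the line through $x$. Then $0\le e_{a_i,b}(x)\le2|x|\theta_i\mathbf 1\{s<\theta_i\}$. So the right side is at most $4w|x|\max\{s,\theta_p\}^{-1/2}$, and its squared norm is at most $C_0pw^2$ for an absolute constant $C_0$.

As in Appendix B.2, $\operatorname{sgn}(b\cdot x)\,u\cdot x$ is a limit of networks of width two. Hence $n(\varepsilon)\le2$ for $\varepsilon=2C_0pw^2$.

The arcs of radius $\theta_i/2$ around the $a_i$ are disjoint, so $Q_t\ge2^{-3/2}(p-t)\,w$. The condition $Q_t^2\le t\varepsilon$ therefore forces $t\ge cp$. Since $\log(2/\varepsilon)\asymp p$, this proves (b).

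**(c)** Let $a_1,\dots,a_m$ be orthonormal and $\gamma=\frac1m\sum_i(-1)^i\delta_{a_i}$. The variables $|a_i\cdot x|$ are independent and the signs sum to zero. Hence $\|S[\gamma]\|^2=(1-2/\pi)/m$, and the zero network has loss less than $1/m$.

By § 2.1, $Q_t(|\gamma|)\ge c(1-t/m)$. So $Q_t(|\gamma|)^2\le t/m$ forces $t\ge cm$. $\square$
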